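# The Limits of Markability for Horn Rewritings of Description Logic Ontologies

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaminski and Cuenca Grau showed that markable 𝒜ℒ𝒞ℋℐℱ ontologies have Horn rewritings of polynomial size, and proposed looking for weaker conditions. We classify a general family of such conditions, called *marking schemes*. A scheme labels concept names, but not roles, and restricts which labels may meet in a rule, subject to two closure properties.

We count the predicates in an optimal Horn approximation, allowing rules with one role atom as axioms. Such an approximation is a rewriting whenever a Horn rewriting exists. For every scheme, the worst case is at most linear, exactly quadratic, or at least exponential. In the linear case all accepted ontologies are rewritable, and in the other two some are not. The exponential bound holds even for rewritable ℰℒ𝒰 ontologies. The first two cases each have a largest class of ontologies, which strictly extends markability, and for which recognition and construction take polynomial time. No complexity-theoretic assumption is needed.

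## 1 Introduction

Disjunction makes reasoning with description logic (DL) ontologies intractable in the size of the data. One remedy is to replace an ontology by a *Horn rewriting*: a Horn ontology, possibly with fresh predicates, that is consistent with the same datasets.

Kaminski and Cuenca Grau [2015] gave a sufficient condition for a polynomial rewriting to exist. An ontology is *markable* if its predicates can be divided into marked and unmarked ones so that moving the marked atoms across the implication makes each rule Horn. The condition is easy to test, but it rejects even a partition of a class into three disjoint subclasses. It held for 32 of the 120 ontologies in their experiments, and they left its relaxation as future work.

We determine how far this approach can go if one allows any number of marks, other constraints on their combinations, and a separate treatment of role-free axioms.

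In Section 3, we define optimal Horn approximations. We also show that a Horn ontology with m predicates that refutes a one-element dataset with at most two loops already refutes its unravelling to depth O(m). Our size bounds rest on this fact.

In Section 4, we define marking schemes and two new classes, the *locally markable* and the *half-markable* ontologies. Our main theorem places every scheme in one row of the following table, where n is the size of the ontology.

| Accepted ontologies | All Horn rewritable? | Predicates in an optimal approximation |
|---|---|---|
| all locally markable | yes | O(n) |
| all half-markable, not all locally markable | no | Θ(n²) |
| not all half-markable | no | at least 2^Ω(n), even for rewritable ontologies |

Thus local markability is the most liberal scheme that guarantees a rewriting. Half-markability is the most liberal one that guarantees a polynomial rewriting whenever there is any.

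In Section 5, we give polynomial-time constructions for the upper bounds, covering all of 𝒜ℒ𝒞ℋℐℱ. In Section 6, we construct the examples for the lower bounds. These hold against Horn ontologies with inverse roles, role inclusions and at-most restrictions. The quadratic lower bound concerns approximations; we do not claim it for exact rewritings.

Complete proofs are in the appendix.

## 2 Preliminaries

**Ontologies.** We use the normal form of Kaminski and Cuenca Grau. An ontology is a finite set of axioms of the following types.

| Type | Axiom | Type | Axiom |
|---|---|---|---|
| T1 | A₁ ⊓ … ⊓ A_k ⊑ C₁ ⊔ … ⊔ C_m | T4 | A ⊑ ∀R.C |
| T2 | ∃R.A ⊑ C | T5 | S ⊑ R |
| T3 | A ⊑ ∃R.B | T6 | A ⊑ ≤1 R.B |

Here k ≥ 1 and m ≥ 0. The symbols A, A_i, B are concept names or ⊤, the symbols C, C_j are concept names, and roles may be inverse. The empty disjunction is ⊥; elsewhere, ⊥ can be replaced by a name that is declared empty. ℰℒ𝒰 allows T1–T3 without inverses, and 𝒜ℒ𝒞 adds T4.

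We often read T4 as ∃R⁻.A ⊑ C. The relation ⊑\* is the reflexive and transitive closure of the role inclusions and their inverses. Size is the number of symbols, with each name counting once.

**Datasets.** A dataset is a nonempty finite set of facts over concept and role names. As in the source paper, datasets may use every name of the ontology, and distinct constants may denote the same element. An ontology *refutes* 𝒟 if it is unsatisfiable together with 𝒟.

**Horn ontologies.** A Horn ontology has m ≤ 1 in all T1 axioms. It may also contain *edge rules*

g(x,y) ∧ R(x,y) → h,

where g is a conjunction of concept atoms over x and y, and h is one such atom or ⊥. With fresh names, an edge rule can be normalised in linear size into Horn axioms T1, T2 and T4 without inverses. Our predicate counts refer to the form with edge rules. The lower bounds, and the polynomial bounds on total size, hold for both forms.

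## 3 Horn Rewritings and Approximations

**Definition 1.** Let 𝒪 be an ontology and ℋ a Horn ontology, and consider datasets over the names of 𝒪.

- ℋ is a *Horn rewriting* of 𝒪 if they refute the same datasets.
- ℋ is a *Horn approximation* of 𝒪 if 𝒪 refutes every dataset that ℋ refutes.
- An approximation is *optimal* if it refutes every dataset that some Horn approximation refutes. ⋄

If 𝒪 has a Horn rewriting, then its Horn rewritings are exactly its optimal approximations.

The *cover* U(𝒟) of a dataset is its usual unravelling. Fix a base constant in each connected component. The constants of U(𝒟) are the walks from a base that traverse role facts in either direction and never immediately undo a step. A walk is a *copy* of its endpoint and has the same concept facts. It is joined to each one-step extension by the role traversed.

The cover is a possibly infinite forest. If R(a,b) ∈ 𝒟, then every copy of a has an R-edge to a copy of b, and every copy of b has one from a copy of a.

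**Lemma 2.** Some Horn approximation of 𝒪 refutes 𝒟 if and only if 𝒪 ∪ U(𝒟) is unsatisfiable.

Call 𝒟 a *rose* if it has one constant and one or two role facts. Let U_r(𝒟) be the part of its cover within distance r of the base.

**Lemma 3.** If a Horn ontology with m predicates refutes a rose 𝒟, then it refutes U_{8m+3}(𝒟).

Intuitively, the facts entailed at the base grow with the radius, and can do so only O(m) times. Once they stop growing, the base and its neighbours look alike and can be folded into one element.

## 4 Marking Schemes

Markability inspects only which predicates occur together in the rules of a first-order translation ξ. We record this information as propositional clauses, whose bodies and heads are multisets.

**Definition 4.** The *skeleton* of 𝒪 has the *internal* clause A₁ ∧ … ∧ A_k → C₁ ∨ … ∨ C_m for each T1 axiom, and the following *external* clauses:

- A → C for each ∃R.A ⊑ C, including T4 axioms;
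- A → Y and Y → ⊤ for each A ⊑ ∃S.Y, together with B ∧ Y → C for each ∃R.B ⊑ C such that S⁻ ⊑\* R;
- A ∧ B → ≈, ≈ ∧ ≈ → ≈ and ≈ → ⊥ for each A ⊑ ≤1 R.B.

Here ⊤ and ≈ are ordinary predicates, and ⊥ is the empty head. ⋄

**Definition 5.** A *marking scheme* consists of a set of labels and two sets Γ_int and Γ_ext of clauses over labels, such that

1. Γ_ext ⊆ Γ_int, and
2. a → a belongs to Γ_ext for each label a that occurs in Γ_ext.

It *accepts* 𝒪 if some labelling of the predicates maps the internal clauses of the skeleton into Γ_int and the external ones into Γ_ext. ⋄

Condition 1 says that what is allowed between individuals is also allowed on one individual. Condition 2 says that if A may occur with roles, then ∃R.A may be given a name with the label of A. The sets need not be finite or decidable.

Our two classes use five labels: 0 (unmarked), 1 (marked), ∗ (can be made true everywhere), λ (chosen separately at each individual), and ½ (subject to binary constraints). An occurrence is *active* if it has label 1 and is in the body, or has label 0 and is in the head.

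**Definition 6.** An *extended marking* is a labelling μ of the skeleton with these labels, subject to two requirements. First, λ occurs in no external clause. Second, each clause has ∗ in its head or satisfies one of the following:

- **(M)** its labels are in {0,1}, and at most one occurrence is active;
- **(L)** its labels are in {0,1,λ}, and no occurrence is active;
- **(K)** its labels are in {0,1,½}, no occurrence is active, and at most two occurrences have label ½.

An ontology is *half-markable* if it has an extended marking, and *locally markable* if it has one without ½. ⋄

Using only 0 and 1 gives markability, up to a convention about ⊤. Of the source's axiomatisation of ⊤ we keep only the clauses Y → ⊤. These are needed because A ⊑ ∃S.Y and ∃S.⊤ ⊑ C entail A ⊑ C. Each of the three classes is exactly the class accepted by a scheme.

As an example, take BSc, MSc and PhD to be pairwise disjoint, and add

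> ∃takes.Course ⊑ Student,  Student ⊑ BSc ⊔ MSc ⊔ PhD,
>
> PhD ⊑ Researcher,  ∃employs.Researcher ⊑ Lab,  Lab ⊓ School ⊑ ⊥.

This ontology is not markable: two degrees must be marked, and their disjointness axiom then has two active occurrences. It is locally markable, with λ for the degrees, 1 for Researcher and Lab, and 0 for the rest.

For a scheme, let p(n) be the least number such that every accepted ontology of size at most n has an optimal Horn approximation with at most p(n) predicates. Put p(n) = ∞ if there is no such number.

**Theorem 7.** Every marking scheme falls under exactly one of the following cases.

1. *All accepted ontologies are locally markable.* Then all of them have Horn rewritings, and p(n) = O(n).
2. *All are half-markable, but some are not locally markable.* Then p(n) = Θ(n²).
3. *Some are not half-markable.* Then, for each n ≥ 4, the scheme accepts a Horn-rewritable ℰℒ𝒰 ontology of size O(n) all of whose Horn rewritings have at least 2^(n−4) predicates.

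In cases 1 and 2, the approximations can be computed in polynomial time. In cases 2 and 3, the scheme accepts an ℰℒ𝒰 ontology with no Horn rewriting. The constants in the lower bounds depend on the scheme.

**Obstructions.** The *refutable* predicates form the least set that contains the body predicates of a clause whenever it contains all its head predicates. A clause is *live* if all its head predicates are refutable.

Read clauses as disjunctions of literals. The *literal graph* has vertices P and ¬P for each refutable P. It has an edge ¬l → l′ for each ordered pair of distinct positions l, l′ in a live clause. Edges from different pairs of positions are considered distinct.

A strongly connected component is *critical* if it contains complementary literals. It is then closed under negation, since each edge u → v comes with ¬v → ¬u. A critical component is

- *exposed* if one of its predicates occurs in an external clause, and
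- *wide* if some live clause has three positions with literals in the component.

**Lemma 8.** If no critical component is both exposed and wide, an extended marking can be computed in polynomial time. If none is exposed, this marking does not use ½.

## 5 Rewriting Half-Markable Ontologies

**Theorem 9.** From an ontology 𝒪 of size n and an extended marking μ, one can compute in polynomial time an optimal Horn approximation with O(n²) predicates. If μ does not use ½, one can compute a Horn rewriting with O(n) predicates.

The construction has three steps.

**Transposition.** The first step adapts the translation ξ and the transposition of Kaminski and Cuenca Grau. Call A ⊑ ∃S.Y *optional* if μ(Y) ≠ 0. For each optional axiom we give every element a potential witness, which is used only when it satisfies Y.

Take a fresh name P′ with label μ(P) for each concept name P and for ⊤. If ⊤ is not in the skeleton, put μ(⊤) = ∗. The original names now only hold the data. They and a fresh name N are treated as having label 0, while μ(P) continues to denote the label of P′. Form the following rules and axioms.

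- **(a)** P(x) → P′(x), P(x) → N(x), R(x,y) → N(x) and N(x) → ⊤′(x), for all concept names P and all roles R of 𝒪 and their inverses. Also Y′(x) → ⊤′(x) for each axiom A ⊑ ∃S.Y.
- **(b)** All non-optional axioms of 𝒪, with concept names and ⊤ primed.
- **(c)** For each optional α = A ⊑ ∃S.Y, a fresh role S_α with ⊤ ⊑ ∃S_α.⊤ and A′(x) ∧ S_α(x,y) → Y′(y). In addition, for each ∃R.B ⊑ C:
  - S_α(x,y) ∧ B′(y) → C′(x), if S ⊑\* R;
  - B′(x) ∧ S_α(x,y) ∧ Y′(y) → C′(y), if S⁻ ⊑\* R.

Delete the rules with label ∗ in the head, and call the result 𝒪′.

**Lemma 10.** For every nonempty, possibly infinite set 𝒟 of facts over the names of 𝒪, the sets 𝒪 ∪ 𝒟 and 𝒪′ ∪ 𝒟 are equisatisfiable.

Now replace each P′ with label 1 by the negation of a fresh name. Active occurrences become head atoms, and the other occurrences with label 0 or 1 become body atoms. By Definition 6, the result consists of

- a Horn ontology ℋ₀;
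- a set ℒ of rules g_j(x) → c_j(x), where c_j is a disjunction of literals over λ-names; and
- a set 𝒦 of rules g → c, where c has one or two literals over ½-names.

The guards g_j and g are conjunctions of atoms, and g has at most one role atom. Names with label λ or ½ occur neither in guards nor in ℋ₀.

**Local choices.** We replace ℒ by a search through anonymous elements. Let Z₁,…,Z_k be the λ-names. Obtain ℋ₁ from ℋ₀ by adding the following, with fresh predicates, for all j, all 1 ≤ i ≤ k and b ∈ {0,1}:

> ⊤ ⊑ ∃V.Lev₀,  g_j(x) ∧ V(x,y) → On_j(y),  V(x,y) ∧ Bad(y) → ⊥,
>
> Lev_{i−1} ⊑ ∃V_b.Lev_i,  Lev_{i−1} ⊑ ∀V_b.Val_{i,b},
>
> Q ⊑ ∀V_b.Q for every On-name and Val-name Q,
>
> On_j ⊓ ⨅{Val_{i,b} : Z_i = b falsifies a literal of c_j} ⊑ Bad,
>
> ∃V_b.Bad ⊑ Bad_b,  Bad₀ ⊓ Bad₁ ⊑ Bad.

**Lemma 11.** For 𝒟 as in Lemma 10, the sets 𝒪 ∪ 𝒟 and ℋ₁ ∪ 𝒦 ∪ 𝒟 are equisatisfiable.

The ontology ℋ₁ has O(n) predicates. If ½ is not used, then 𝒦 is empty and ℋ₁ is the required rewriting.

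**Binary choices.** In a tree, a chain of implications that leaves a node and returns must come back along the same edge. Its effect can therefore be stored in a unary predicate. However, at-most restrictions can force different roles onto one edge, and an edge rule cannot mention two roles. We first compute which roles are forced together.

For each axiom α = A_α ⊑ ≤1 F_α.B_α of ℋ₁, write

sel_α(x,y) = A_α(x) ∧ F_α(x,y) ∧ B_α(y).

A fresh atom Has_{α,R}(x) is meant to express ∃y.(sel_α(x,y) ∧ R(x,y)). For all such axioms α, β and all roles R, S, take the rules

> (H1) A_α(x) ∧ S(x,y) ∧ B_α(y) → Has_{α,S}(x), if S ⊑\* F_α;
>
> (H2) Has_{α,S}(x) → Has_{α,R}(x), if S ⊑\* R;
>
> (H3) sel_α(x,y) ∧ Has_{α,F_β}(x) ∧ B_β(y) ∧ Has_{β,S}(x) → Has_{α,S}(x);
>
> (H4) sel_α(x,y) ∧ Has_{α,F_β⁻}(x) ∧ B_β(x) ∧ Has_{β,S⁻}(y) → Has_{α,S}(x).

A *test* for roles R₁, R₂ is any of the following conjunctions, each of which has one role atom:

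- S(x,y), where S ⊑\* R₁ and S ⊑\* R₂;
- sel_α(x,y) ∧ Has_{α,R₁}(x) ∧ Has_{α,R₂}(x);
- sel_α(y,x) ∧ Has_{α,R₁⁻}(y) ∧ Has_{α,R₂⁻}(y).

A rule g → l₁ ∨ l₂ of 𝒦, possibly with l₁ = l₂, gives the guarded implications ¬l₁ ⇒ l₂ and ¬l₂ ⇒ l₁. After renaming variables, each is either

- *stationary*, of the form g → (p(x) ⇒ q(x)), or
- *moving*, of the form g(x,y) ∧ R(x,y) → (p(x) ⇒ q(y)), with no role atom in g.

For all literals p, q, r over ½-names, take fresh names Imp_{p,q} and the rules

> (I1) ⊤ ⊑ Imp_{p,p},  Imp_{p,q} ⊓ Imp_{q,r} ⊑ Imp_{p,r},  Imp_{p,¬p} ⊓ Imp_{¬p,p} ⊑ ⊥;
>
> (I2) g → Imp_{p,q}(x), for each stationary implication;
>
> (I3) θ(x,y) ∧ g₁(x,y) ∧ g₂(y,x) ∧ Imp_{q₁,p₂}(y) → Imp_{p₁,q₂}(x).

Rule (I3) is included for any two moving implications g_i(x,y) ∧ R_i(x,y) → (p_i(x) ⇒ q_i(y)), i = 1,2, and each test θ for R₁, R₂⁻. Let ℋ₂ consist of ℋ₁, (H1)–(H4) and (I1)–(I3).

**Lemma 12.** If 𝒪 ∪ 𝒟 is satisfiable, so is ℋ₂ ∪ 𝒟. If ℋ₂ ∪ 𝒟 is satisfiable, so is 𝒪 ∪ U(𝒟).

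By Lemma 2, ℋ₂ is an optimal approximation. It has O(n²) predicates and is computed in polynomial time, which gives Theorem 9.

## 6 Lower Bounds

Fix a scheme, an accepted ontology with its labelling, and an exposed critical component C. Choose a predicate P of C that occurs in an external clause. A *variant* of a predicate is a fresh concept name with the same label. By Definition 5, the scheme accepts every ontology that consists of

- T1 axioms obtained from skeleton clauses by replacing each occurrence with a variant, and
- T2 and T4 axioms between variants of P.

Axioms of the first kind can simulate Boolean formulas, provided the data asserts certain side conditions. But a rewriting must be correct for *all* datasets, including those that omit side conditions or assert auxiliary names. Part (ii) of the next lemma controls what happens then.

**Lemma 13.** There is a fixed finite set W of names with the following property. Let φ be a CNF over a set 𝒳 of variants of P. Suppose each clause has two literals on distinct variables, or two or three if C is wide. Then there is a set T(φ) of T1 axioms of the above kind, of size O(|φ|), that satisfies (i) and (ii).

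For a set Φ of names, let Sol(Φ) consist of the restrictions to 𝒳 of the propositional models of T(φ) that make Φ true.

- **(i)** If W ⊆ Φ, every member of Sol(Φ) satisfies φ. Moreover, Sol(W) is the set of all models of φ.
- **(ii)** If W ⊈ Φ, then Sol(Φ) is a Cartesian product of subsets of {0,1}.

All roses below assert exactly the concept names in W.

**No rewriting.** Take T((X₁ ∨ X₂) ∧ (¬X₁ ∨ ¬X₂)), together with ∃R.X₁ ⊑ X₂ and ∃R.X₂ ⊑ X₁.

**Proposition 14.** This accepted ℰℒ𝒰 ontology has no Horn rewriting.

**Quadratic size.** Let n ≥ 2. For e ∈ {1,2}, i modulo n, and j modulo n+1, take

> Xᵉ ⊑ ∀R_e.Aᵉ₁,  Aᵉ_i ⊑ ∀R_e.Aᵉ_{i+1},  ∃R_e.Bᵉ_j ⊑ Bᵉ_{j+1}.

Add T(φ), where φ consists of X¹ ∨ X², ¬Aᵉ₀ ∨ Bᵉ₀ and ¬Bᵉ₀ ∨ ¬Xᵉ. Call the result 𝒬_n. Choosing Xᵉ sends a signal forward by a multiple of n and then back by a multiple of n+1. To contradict its own source, the signal must travel a distance of at least n(n+1).

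**Proposition 15.** The ontology 𝒬_n is accepted and has size O(n). Each of its optimal Horn approximations has at least (n²+n−3)/8 predicates.

**Exponential size.** Suppose C is also wide, and let n ≥ 4. For an n-bit number v, let code(v) be the set of pairs (i,b) such that bit i of v is b. Use variables for the bits of v, and variables In_{i,b} and Out_{i,b}. An assignment determines sets In and Out of pairs.

By encoding an incrementer with auxiliary variables, we obtain a CNF φ_n of size O(n) that expresses

> v ≤ 2ⁿ − 2,  In ⊆ code(v),  code(v+1) ⊆ Out.

We may assume its clauses have two or three literals, since a unit clause l can be replaced by (l ∨ Z) ∧ (l ∨ ¬Z). Let ℰ_n consist of T(φ_n) and the axioms ∃R.Out_{i,b} ⊑ In_{i,b}.

**Proposition 16.** The ℰℒ𝒰 ontology ℰ_n is accepted, has size O(n), and has a Horn rewriting. Each of its Horn rewritings has at least 2^(n−4) predicates.

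These examples complete Theorem 7. They also give the converse of Lemma 8.

**Corollary 17.** An ontology is locally markable if and only if no critical component is exposed. It is half-markable if and only if none is both exposed and wide. Both properties are decidable in polynomial time.

## 7 Related Work

The closest results are those of Kaminski and Cuenca Grau [2015] and, for Datalog as the target, Kaminski et al. [2016]. They establish markability as a sufficient condition. Cuenca Grau et al. [2013] compute Datalog rewritings for Boolean extensions of DL-Lite, where disjunction is likewise confined to single individuals.

Markability lifts renamable Horn formulas [Lewis, 1978] to predicates. Our label ½ comes from q-Horn formulas [Boros et al., 1990], and Lemma 8 adapts their recognition through strongly connected components [Boros, Hammer and Sun, 1994]. Our classes go beyond q-Horn skeletons, as the example in Section 4 shows. Propositional limits on tractability are due to Schaefer [1978] and to Boros, Crama, Hammer and Saks [1994]. Lemma 13(i) is a simulation in Schaefer's style. Hardness arguments of this kind do not bound the size of rewritings that exist.

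Kučera and Savický [2020] encode q-Horn formulas for unit propagation using quadratically many auxiliary variables. This is the propositional counterpart of our Imp predicates. Summarising excursions into a tree is familiar from regular path queries [Bienvenu et al., 2015]. Using anonymous elements for alternating search is familiar from hardness proofs for Horn DLs [Krötzsch et al., 2013].

Lemma 2 is a version of the known connection between Horn reasoning and unravelling [Feder and Vardi, 1998; Lutz and Wolter, 2012]. Bienvenu et al. [2014] and Feier et al. [2019] use constraint satisfaction to decide rewritability of individual ontology-mediated queries. Haga et al. [2020] study complete approximations in ℰℒ, and prove size bounds for those that preserve subsumptions. Ours preserve only unsatisfiability and may use all of Horn-𝒜ℒ𝒞ℋℐℱ. We know of no earlier classification of syntactic conditions by the size of Horn DL rewritings or approximations.

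## 8 Conclusion and Future Work

Among marking schemes, markability can be relaxed exactly to local markability if a rewriting must always exist. It can be relaxed exactly to half-markability if existing rewritings must have polynomial size. Any further extension has to leave Definition 5, for instance by inspecting role names or entailments.

We leave open whether exact rewritings of half-markable ontologies can need quadratically many predicates. We also leave open how hard it is to decide whether the approximation of Theorem 9 is a rewriting. We have not measured how many real ontologies fall into the two classes.

## A Proofs for Section 3

We use three standard facts.

- Models of an ontology are closed under disjoint unions.
- If 𝒟₁ maps homomorphically to 𝒟₂ and 𝒪 ∪ 𝒟₂ is satisfiable, then so is 𝒪 ∪ 𝒟₁.
- A Horn ontology that is satisfiable with a set of facts has an *initial model*. After Skolemisation, its elements are the ground terms modulo entailed equalities, and exactly the entailed atoms hold.

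**Proof of Lemma 2.** We first show, for Horn ℋ, that if ℋ ∪ U(𝒟) is satisfiable then so is ℋ ∪ 𝒟.

The automorphisms of U(𝒟) that preserve endpoints form a group, which acts transitively on the copies of each constant. The action extends to the initial model. Take the quotient by its orbits, in which an atom holds if it holds for some representatives. This satisfies 𝒟.

Elements of an orbit have the same concept names, so T1–T5 and edge rules are preserved. For T6, suppose the orbit of an element d ∈ A has R-edges to two orbits in B. Applying automorphisms, we find that d itself has an R-successor in each. These successors coincide, and hence so do the orbits.

Now suppose 𝒪 ∪ U(𝒟) is satisfiable. An approximation ℋ refutes no finite part of U(𝒟). By compactness and the above, it does not refute 𝒟.

Conversely, suppose 𝒪 ∪ U(𝒟) is unsatisfiable. By compactness and closure under disjoint unions, 𝒪 refutes a finite tree T ⊆ U(𝒟). With fresh names for its nodes and edges, Horn axioms can recognise homomorphic images of T from the leaves upwards and derive ⊥ at the root. These axioms form an approximation that refutes 𝒟. ∎

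**Bundles.** Let I be a model of a Horn ontology ℋ, and define sel_α for its T6 axioms as in Section 5. Two roles R₁, R₂ that hold on (d,e) are *linked* if, for some α, either

- sel_α(d,e) holds and R₁, R₂ ⊑\* F_α, or
- sel_α(e,d) holds and R₁, R₂ ⊑\* F_α⁻.

A *bundle* is a triple (d,X,e), where X is a class of the equivalence relation that links generate on the roles holding on (d,e). Its inverse is (e,X⁻,d). It *carries* R if S ⊑\* R for some S ∈ X.

The tree Tr(I,d) consists of the walks from d along bundles in which no bundle is followed by its inverse. A node has the concept names of its endpoint, and an edge has the roles carried by its bundle. The endpoint map is a homomorphism to I. The neighbours of a node correspond bijectively to the bundles leaving its endpoint.

**Lemma 18.** Tr(I,d) is a model of ℋ.

*Proof.* T1, T2, T4 and edge rules follow from the endpoint map. T3 holds because every role edge of I is carried by a bundle. T5 holds by the definition of carrying.

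For a T6 axiom α, suppose a bundle (e,X,f) carries F_α, with e ∈ A_α and f ∈ B_α. Then sel_α(e,f) holds, which determines f. Also, X contains a subrole of F_α, so it is the class of F_α. Thus at most one such bundle leaves e. ∎

**Proof of Lemma 3.** Write U_r for U_r(𝒟), and suppose ℋ ∪ U_{8m+3} is satisfiable. We construct a model of ℋ ∪ 𝒟. Facts over predicates outside ℋ can be added at the end.

Identify U(𝒟) with the free group on the role names of 𝒟, with base 1 and facts R(u,uR). For r ≤ 8m+3, let M_r be the initial model of ℋ ∪ U_r. The *state* of a word u of length less than r records

- the concept names of ℋ true at u, and
- for each generator R, the role names of ℋ and their inverses that hold on (u,uR).

There are at most 4m possible items. Let s_r be the state of 1 in M_r. The chain s₁ ⊆ s₃ ⊆ … ⊆ s_{8m+3} has 4m+2 members, so s_r = s_{r+2} for some r ≤ 8m+1.

Call the words R and R⁻¹ the *neighbours* of 1, and let v be one of them. Left multiplication by v maps U_r into U_{r+1}. Left multiplication by v⁻¹ maps U_{r+1} into U_{r+2}. Both maps preserve entailed atoms. Hence, in M = M_{r+1}, the base and all its neighbours have state s_r. In particular, they have the same concept names, and the same set X_R of roles holds on (1,R) and on (R⁻¹,1).

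Take Tr(M,1). Delete each subtree attached to the root by a bundle that ends in the interpretation of a neighbour. Add a loop at the root for every role in some X_R. The roles now holding on this loop, inverses included, are exactly those leading from 1 to some neighbour in M.

Since neighbours have the same concept names as 1, the loop satisfies T2, T4, T5 and the edge rules. It also replaces every deleted witness for T3. For T6, if sel_α holds on the loop, then sel_α(1,v) holds in M for a neighbour v. It therefore holds towards no remaining child of the root. All other remaining nodes are unaffected. By Lemma 18, we have a model of ℋ ∪ 𝒟. ∎

## B Proofs for Section 4

Theorem 7 is proved at the end of Appendix D.

**Proof of Lemma 8.** Give label ∗ to the predicates that are not refutable. Clauses that are not live then have ∗ in the head, and live clauses contain no ∗.

Give label ½ to the predicates of exposed critical components, and λ to those of the other critical components. No external clause contains λ.

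Order the components topologically, and write [l] for the position of the component of l. Call l *true* if [¬l] < [l]. Give each remaining predicate P label 1 if P is true, and label 0 if ¬P is true. An occurrence is then active exactly when the negation of its literal is true.

Consider an edge u → v, where u is true or lies in a critical component. Then

[¬v] ≤ [¬u] ≤ [u] ≤ [v].

Hence v is true, unless u and v lie in the same critical component.

Now take a live clause. If it has an active literal l, the edges from ¬l show that all its other literals are true, so (M) holds. If it has a literal l in a critical component, the edges from ¬l show that each other literal is true or lies in that component. This gives (L) if the component is not exposed. If it is exposed, it is not wide, and (K) holds. In the remaining case all literals are true, and (M) holds. ∎

## C Proofs for Section 5

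Definition 6 has the following consequence.

> (★) If a skeleton clause has no ∗ in its head and has a body predicate with a label other than 0, then no head predicate has label 0.

Indeed, a head occurrence with label 0 is active. So (M) applies, and all body labels must be 0.

The clause ≈ → ⊥ excludes label ∗ for ≈. The external clause ≈ ∧ ≈ → ≈ excludes 1, ½ and λ. Thus μ(≈) = 0. By (★), all concepts in T6 axioms and in non-optional T3 axioms have label 0.

Names with label ∗ do not occur in 𝒪′. Apart from T3, T5 and T6 axioms, each rule of 𝒪′ either has the labels of a skeleton clause, or has one head atom and only label 0 in its body. No rule with a role atom contains λ. This justifies the division into ℋ₀, ℒ and 𝒦.

**Proof of Lemma 10.** Let I be a model of 𝒪 ∪ 𝒟. Interpret P′ as P, and N and ⊤′ as the domain of I. Then add an element u with no concept names and no original roles.

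For optional α = A ⊑ ∃S.Y, give each element one S_α-successor. This is an S-successor in Y if there is one, and u otherwise. Items (a) and (b) hold, at u because bodies are nonempty. The rule A′(x) ∧ S_α(x,y) → Y′(y) holds by α. The other rules in (c) have a concept atom on y in the body. They therefore apply only to genuine S-edges, where they follow from 𝒪.

Conversely, let M be a model of 𝒪′ ∪ 𝒟. Interpret the names with label ∗ as the whole domain, so that the deleted rules hold too.

Define I on the pairs (d,i), where d satisfies ⊤′ and i ∈ {0,1}. If μ(⊤) = 0, omit layer 1; in that case (★), applied to Y → ⊤, shows that there are no optional axioms.

- The element (d,0) satisfies P if d satisfies P′.
- The element (d,1) satisfies P if d satisfies P′ and μ(P) ≠ 0.
- Layer 0 inherits the original roles from M.
- For optional α = A ⊑ ∃S.Y, whenever S_α(d,e) and Y′(e) hold, add an edge from each existing (d,i) to (e,1), carrying all R with S ⊑\* R.

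By (a), the required witnesses lie in the domain, and 𝒟 holds in layer 0. We check the axioms.

*T1.* Layer 0 is immediate. If a body holds in layer 1, its predicates have labels other than 0. Either the head has a name with label ∗, which is true, or by (★) its true head atom survives in layer 1.

*T2 and T4.* Inherited edges are covered by (b). Consider ∃R.B ⊑ C and a new edge from (d,i) to (e,1).

- If S ⊑\* R and (e,1) satisfies B, then μ(B) ≠ 0, and (c) gives C′(d).
- If S⁻ ⊑\* R and (d,i) satisfies B, then (c) gives C′(e), and we know μ(Y) ≠ 0.

In both cases μ(C) ≠ 0 by (★), so C holds where required.

*T3.* Non-optional axioms apply only in layer 0, and have their witnesses there. Optional axioms are witnessed by new edges, by (c).

*T5 and T6.* Role inclusions hold by construction. The concepts of a T6 axiom hold only in layer 0, and no new edge joins two elements of that layer. ∎

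**Proof of Lemma 11.** Primed names do not occur in 𝒟, so replacing them by negated fresh names preserves satisfiability. By Lemma 10, it suffices to compare ℋ₀ ∪ ℒ ∪ 𝒦 with ℋ₁ ∪ 𝒦.

Take a model of ℋ₁ ∪ 𝒦 ∪ 𝒟 and an element d. It has a V-successor in Lev₀ that is not Bad. An element of Lev_{i−1} that is not Bad lacks Bad_b for some b = b_i. It therefore has a V_b-successor in Lev_i that is not Bad.

After k steps we reach an element that is not Bad, satisfies every Val_{i,b_i}, and satisfies On_j whenever g_j(d) holds. So the assignment Z_i = b_i satisfies all these c_j. Interpreting the Z_i in this way at each d gives a model of ℒ.

Conversely, take a model M of ℋ₀ ∪ ℒ ∪ 𝒦 ∪ 𝒟. Form a disjoint union of copies of M indexed by pairs (J,s), where J is a set of indices of rules in ℒ and s is a bit string of length at most k. Throughout copy (J,s), let

- Lev_i hold if |s| = i, On_j if j ∈ J, and Val_{i,b} if s_i = b;
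- Bad hold if no assignment extending s satisfies all c_j with j ∈ J.

Let V_b lead from (d,J,s) to (d,J,sb) when |s| < k. Let Bad_b hold where there is a Bad V_b-successor. Let V lead from (d,J,s) to (d,{j : g_j(d)},ε), which is not Bad because M satisfies ℒ. All the added axioms now hold. ∎

**Proof of Lemma 12.** Suppose 𝒪 ∪ 𝒟 is satisfiable, and take a model of ℋ₁ ∪ 𝒦 ∪ 𝒟. Give Has its intended meaning, and interpret Imp_{p,q}(x) as p(x) ⇒ q(x).

Rules (H1) and (H2) are immediate. The body of (H3) implies sel_β(x,y), so by β the witness of Has_{β,S}(x) is y. The body of (H4) implies sel_β(y,x), so the witness of Has_{β,S⁻}(y) is x. Both rules therefore hold. By the same uniqueness, a test for R₁, R₂ implies R₁(x,y) ∧ R₂(x,y). Rules (I1)–(I3) now follow from 𝒦. This proves the first statement.

For the second, let I be a model of ℋ₂ ∪ 𝒟.

*Claim 1. If a bundle (d,X,e) carries R₁ and R₂, then some test for R₁, R₂ holds on (d,e).*

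If X is a singleton, the first kind of test applies. Otherwise X contains two linked roles. Passing to the inverse bundle, which exchanges the other two kinds of test, we may assume that sel_α(d,e) holds and F_α ∈ X.

By (H1), Has_{α,F_α}(d) holds. Suppose Has_{α,S₁}(d) holds and S₁ is linked to S₂ through β.

- If the link uses sel_β(d,e), then (H2) gives Has_{α,F_β}(d), and (H1) gives Has_{β,S₂}(d). Then (H3) gives Has_{α,S₂}(d).
- If it uses sel_β(e,d), then (H2) gives Has_{α,F_β⁻}(d), and (H1) gives Has_{β,S₂⁻}(e). Then (H4) gives Has_{α,S₂}(d).

Hence Has_{α,S}(d) holds for all S ∈ X, and by (H2) for all carried roles. The second kind of test applies.

Now fix a tree Tr(I,d). Evaluating the guards of 𝒦 in it leaves a possibly infinite 2-CNF over literals p(w), where w is a node. The edges of its implication graph are the instances of stationary and moving implications whose guards hold.

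*Claim 2. If a path from p(w) to q(w) stays within the subtree at w, then Imp_{p,q} holds at the endpoint of w.*

We use induction on the length of the path. It splits into stationary steps at w and excursions into subtrees of children. Stationary steps are covered by (I2). An excursion leaves along some R₁ and returns along some R₂, so the bundle to the child carries R₁ and R₂⁻. Claim 1 supplies a test, and the induction hypothesis supplies the Imp atom at the child. Thus (I3) covers the excursion. Finally, (I1) composes the pieces.

Suppose the 2-CNF is unsatisfiable. A finite 2-CNF is unsatisfiable exactly when a strongly connected component of its implication graph contains complementary literals [Aspvall et al., 1979]. By compactness, our graph has such a component, and it is closed under negation.

The nodes mentioned in this component form a connected part of the tree, with a topmost node w. For some p, there are then paths from p(w) to ¬p(w) and back within the subtree at w. Claim 2 contradicts (I1).

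So the 2-CNF is satisfiable. With Lemma 18, each Tr(I,d) expands to a model of ℋ₁ ∪ 𝒦. The component of U(𝒟) with base a maps homomorphically into the tree rooted at the interpretation of a: for each step, follow a bundle that carries its role. Taking a disjoint union and applying Lemma 11 shows that 𝒪 ∪ U(𝒟) is satisfiable. ∎

## D Proofs for Section 6

**Proof of Lemma 13.** For each refutable Q, fix a live clause γ_Q and a body position of Q in it, such that all head predicates of γ_Q become refutable before Q does. For each body position of each live clause, fix one variant of its predicate, called a *switch*.

*Blocks.* Take a live clause with some distinguished positions, and given variants for them. Its *block* contains the T1 axiom that has

- the given variants at the distinguished positions,
- the switches at the other body positions, and
- fresh *auxiliary* variants at the other head positions.

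For each auxiliary variant Z of a predicate Q, the block also includes the block of γ_Q with Z at the fixed position, which is its only distinguished one. The choice of γ_Q makes this recursion terminate.

The axioms of a block form a tree. Each auxiliary name occurs in the head of one axiom and in the body of one child of that axiom. Switches occur only in bodies. Let c be the disjunction of the distinguished literals in the top axiom.

- **(B1)** If all its switches are true, the block forces all its auxiliary names to be false, by induction from the leaves. With these names false, it is equivalent to c.
- **(B2)** Suppose a switch in some axiom is false. Given a satisfying assignment, make true the auxiliary names on the path from the top to that axiom. All axioms on the path then hold, and the others are unaffected. So the block is satisfied whatever values the distinguished names take.

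*Chains.* For literals u, v of C, fix a walk from u to v that uses every edge within C. Such a walk exists by strong connectivity. A *chain* uses given variants at the two ends and a fresh variant at each intermediate step. For each step l → l′, it contains the block of the corresponding clause with c = ¬l ∨ l′.

Since every edge is used, all chains contain the same set of switches. Let this set be W. By (B1), when W is true, a chain expresses exactly u ⇒ v on its end names.

*Clauses.* For a binary clause l₁ ∨ l₂ of φ, take a chain from ¬l₁ to l₂.

For a ternary clause l₁ ∨ l₂ ∨ l₃, use a live clause with three positions in C. Take its block with fresh variants at these positions, giving literals m₁, m₂, m₃, and add chains from m_i to l_i. The switches of this block belong to W, because they also occur in the block of the edge defined by two of the three positions.

Let T(φ) be the union of these sets. It has constant size per clause, and (i) follows from (B1).

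For (ii), we may take the switches outside Φ to be false, since switches occur only in bodies. Each chain then has a block with a false switch. Remove one such block from each chain. The remaining axioms fall into parts that share only switches, and each part contains at most one variable of 𝒳. Solutions can therefore be combined independently across the parts. The removed blocks can be satisfied by (B2), which only makes further names true. Hence Sol(Φ) is a product, possibly an empty set. ∎

**Proof of Proposition 14.** Let 𝒟 be the rose with the fact R(a,a). By Lemma 13(i), exactly one of X₁ and X₂ must hold at a. The loop then forces the other, so 𝒟 is refuted.

Its cover is a two-way infinite path, which is satisfiable by alternating X₁ and X₂. By Lemma 2, no Horn approximation refutes 𝒟. ∎

**Proof of Proposition 15.** Acceptance and the size bound hold by construction. Let 𝒟 be the rose with loops R₁ and R₂, and put k = n(n+1).

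In a model of 𝒬_n ∪ U(𝒟), the base satisfies some Xᵉ. Then Aᵉ₀, and hence Bᵉ₀, holds k steps further along R_e. Propagating back gives Bᵉ₀ at the base, which is a contradiction. By Lemma 2, every optimal approximation refutes 𝒟.

We show that 𝒬_n ∪ U_r(𝒟) is satisfiable for r < k. Make X² true at the reduced words ending in R₁ or R₁⁻¹, and X¹ at all other words. Close under the T2 and T4 axioms and the implications Aᵉ₀ ⇒ Bᵉ₀.

A word u satisfying Xᵉ does not end in R_e or its inverse. It is therefore the unique shortest word on the line {uR_eᵗ : t ∈ ℤ}, and the only word on that line satisfying Xᵉ. Also, uR_eᵗ has length at least |t|.

On this line, Aᵉ₀ holds only at positive multiples t ≤ r of n. Deriving Bᵉ₀(u) requires such a t that is also divisible by n+1, and there is none. Thus φ holds everywhere, and Lemma 13(i) completes the model.

An approximation therefore refutes no U_r(𝒟) with r < k. If it is optimal and has m predicates, Lemma 3 gives 8m+3 ≥ n(n+1). ∎

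**Proof of Proposition 16.** Acceptance and the size bound hold by construction.

*Step 1: if ℰ_n ∪ U(𝒟) is satisfiable, so is ℰ_n ∪ 𝒟.* Let Φ_a be the set of concept names asserted for a. It suffices to choose a member of Sol(Φ_a) for each constant a, such that Out(b) ⊆ In(a) whenever R(a,b) ∈ 𝒟. A model of the cover gives such choices for all copies.

Call a *enabled* if W ⊆ Φ_a.

- For enabled a, use the assignment of a copy whose number v is least.
- For any other a, take the union of the sets In over its copies and the intersection of the sets Out. Take the remaining variables from any copy. By Lemma 13(ii), this assignment is in Sol(Φ_a).

Consider a fact R(a,b). Suppose both constants are enabled. Then copies a′, b′ with R(a′,b′) satisfy

code(v(b′)+1) ⊆ Out(b′) ⊆ In(a′) ⊆ code(v(a′)).

Both codes have n elements, so all inclusions are equalities, and v(a′) = v(b′)+1. Every copy of a occurs as such an a′, and every copy of b as such a b′. Hence the least number for a is the least number for b plus one, and Out(b) = In(a).

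Otherwise at most one of the constants is enabled. Pick copies a′, b′ with R(a′,b′), using the chosen copy of the enabled constant if there is one. Then

Out(b) ⊆ Out(b′) ⊆ In(a′) ⊆ In(a).

*Step 2: a rewriting exists.* We use arc consistency, as in Feder and Vardi [1998]. A *type* is a set of concept names of ℰ_n that satisfies its T1 axioms. For each type t, take a fresh name No_t and the axioms

> A ⊑ No_t for each A ∉ t,  ⨅_t No_t ⊑ ⊥,
>
> R(x,y) ∧ ⋀{No_s(y) : Out(s) ⊆ In(t)} → No_t(x),
>
> R(x,y) ∧ ⋀{No_s(x) : Out(t) ⊆ In(s)} → No_t(y).

They form a Horn approximation, as one sees by reading No_t as "does not have type t".

Given a model of these axioms and 𝒟, call t *available* at a if No_t(a) is false. Each constant has an available type, and every available type contains the asserted names. Across each role fact, an available type has a compatible available type at the other end. We can therefore choose types along U(𝒟), starting from the bases. By Step 1, ℰ_n ∪ 𝒟 is satisfiable. So the approximation is a rewriting.

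*Step 3: the lower bound.* Let 𝒟 be the rose with the fact R(a,a). It is refuted by ℰ_n, since code(v+1) ⊆ code(v) is impossible.

The dataset U_r(𝒟) is a directed path with 2r+1 nodes. If 2r+1 ≤ 2ⁿ−1, number these nodes 0,…,2r against the direction of R, and put In = code(v) and Out = code(v+1). By Lemma 13(i), this extends to a model.

For a rewriting with m predicates, Lemma 3 thus gives 2(8m+3)+1 ≥ 2ⁿ. Hence m ≥ 2^(n−4) − 7/16. Since m is an integer and n ≥ 4, we obtain m ≥ 2^(n−4). ∎

**Proof of Corollary 17.** Lemma 8 gives sufficiency.

Suppose a locally markable ontology had an exposed critical component. Proposition 14, applied to the scheme for local markability, would give a locally markable ontology with no Horn rewriting. This contradicts Theorem 9.

Suppose a half-markable ontology had an exposed and wide component. Proposition 16, applied to the scheme for half-markability, would give half-markable ontologies whose optimal approximations need exponentially many predicates. This again contradicts Theorem 9.

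The refutable predicates, the literal graph and its components are computable in polynomial time. ∎

**Proof of Theorem 7.** The three cases are exclusive and exhaustive. In cases 1 and 2, Corollary 17 and Lemma 8 compute a suitable extended marking, and Theorem 9 gives the upper bounds.

In cases 2 and 3, some accepted ontology has an exposed critical component, so Propositions 14 and 15 apply. In case 3, such a component can be chosen wide, so Proposition 16 applies as well. ∎
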